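# System Aliasing for Primary Matrix Logarithms: A Short Proof of Identifiability up to a Finite Class

Claude

*Autonomous unpublished manuscript*

*Abstract*— This note gives a short proof of the theorem of Yue, Thunberg and Gonçalves on system aliasing. Suppose that $\exp(hA)$ is known exactly and that $hA$ is known to be one of its primary logarithms. The theorem says that a sufficiently narrow window around a weighted norm of $A$ determines $A$ up to a finite equivalence class. We derive it from one observation: in Jordan coordinates, these logarithms differ only on the diagonal, and there by integer multiples of $2\pi i$. The proof also covers the set of all real logarithms whenever that set is countable. When it is uncountable, some equivalence class is infinite, so this restriction cannot be dropped.

## I. INTRODUCTION

When a network is modelled by $\dot x = Ax$, its links are the nonzero entries of $A$. Samples taken with period $h$ reveal at most $\exp(hA)$, and matrices with different zero patterns can share this exponential. Econometricians have long studied this ambiguity under the name of aliasing, see e.g. [1], [2].

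Yue, Thunberg and Gonçalves [3] propose to select the sparsest alias subject to bounds on a weighted norm. Their main result [3, Prop. 14, with Lemmas 10–12 and Prop. 13] is that suitable bounds make the selection unique up to a finite equivalence class. They treat the set of real aliases as countable and parametrize it by primary logarithms. The later paper [4, Def. 12] takes the primary logarithms as the candidates by definition.

The proof in [3] compares norms by expanding a trace. It then bounds the integer solutions of a quadratic equation, does the same for a quadratic inequality, and obtains a gap between norms by contradiction. We know of no shorter published proof.

This note replaces the estimates by the fact that distinct candidates are at least $2\pi/h$ apart. The quadratic form is needed only to recognize the equivalence relation as equality of norms. The identity that does this is essentially [3, (15)–(16)], but here it is read off the matrix entries. The underlying description of logarithms by integer multiples of $2\pi i$ is classical, see Hille [5], Helton [6] and Phillips [1]. Our contribution is the shorter route from that description to the theorem.

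Section II fixes the definitions, and Section III contains the whole proof. Section IV determines when the theorem extends to all real logarithms.

### A. Matrix logarithms

Let $h>0$, and let $P\in\mathbb R^{n\times n}$ be nonsingular. Fix a complex Jordan decomposition
$$Z^{-1}PZ=J=\operatorname{diag}(J_1,\dots,J_p),\qquad J_k=\lambda_kI_{m_k}+N_k,$$
where $N_k$ has ones on the superdiagonal and zeros elsewhere. Write $\lambda_k=e^{\alpha_k+i\pi\beta_k}$ with $\alpha_k\in\mathbb R$ and $\beta_k\in(-1,1]$, and set
$$\log J_k=(\alpha_k+i\pi\beta_k)I_{m_k}-\sum_{l=1}^{m_k-1}\frac{(-N_k/\lambda_k)^l}{l}.$$
The sum is strictly upper triangular. For $\mathbf j\in\mathbb Z^p$, define $A_{\mathbf j}$ by
$$hZ^{-1}A_{\mathbf j}Z=\operatorname{diag}\big(\log J_k+2\pi i\,j_kI_{m_k}\big)_{k=1}^p, \tag{1}$$
and let $\mathcal L=\{A_{\mathbf j}:\mathbf j\in\mathbb Z^p\}$. The *primary* logarithms of $P$ are the matrices $hA_{\mathbf j}$ for which $j_k=j_l$ whenever $\lambda_k=\lambda_l$ [7, Thm. 1.28].

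The following result is used only in Section IV.

**Theorem 1** (Gantmacher [7, Thm. 1.27]). *The complex solutions of $\exp(hA)=P$ are the matrices $WA_{\mathbf j}W^{-1}$, where $\mathbf j\in\mathbb Z^p$ and $W\in\mathbb C^{n\times n}$ is nonsingular and commutes with $P$.*

In the notation of [7], $W=ZUZ^{-1}$ with $UJ=JU$.

## II. PROBLEM FORMULATION

### A. Norm and equivalence

Both definitions are taken from [3, Defs. 6 and 7].

**Definition 1** ($Z$-weighted norm). For $A\in\mathbb C^{n\times n}$, let $\|A\|_Z=\|Z^{-1}AZ\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

**Definition 2** (equivalence). Let
$$Q(\mathbf j)=\sum_{k=1}^p m_k\,(j_k+\beta_k/2)^2.$$
We write $A_{\mathbf j}\sim A_{\mathbf j'}$ if $Q(\mathbf j)=Q(\mathbf j')$.

In [3] this condition is written $\mathscr I(\mathbf j,\mathbf j'-\mathbf j)=0$. The two forms agree, since
$$\mathscr I(\mathbf j,\delta):=\sum_{k=1}^p m_k\,\delta_k(\delta_k+2j_k+\beta_k)=Q(\mathbf j+\delta)-Q(\mathbf j).$$

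### B. Selection among the aliases

Suppose that $P=\exp(h\bar A)$ has been recovered exactly from samples of $\dot x=\bar Ax$. Let $\mathcal S$ be a set of solutions of $\exp(hA)=P$ that contains the true matrix $\bar A$. The selection problem is
$$\underset{A\in\mathcal S}{\operatorname{minimize}}\ \|A\|_0\quad\text{subject to}\quad\kappa_l\le\|A\|_Z\le\kappa_u, \tag{2}$$
where $\|A\|_0$ counts the nonzero entries of $A$.

The parametrization used in [3] corresponds to the set of real $A$ for which $hA$ is a primary logarithm of $P$. We allow $\mathcal S$ to be any subset of $\mathcal L$. Repeated eigenvalues and nontrivial Jordan blocks are permitted.

## III. SYSTEM ALIASING UNDER NORM BOUNDS

**Lemma 2.** *There is a constant $c\ge0$ such that, for all $\mathbf j\ne\mathbf j'$ in $\mathbb Z^p$,*
$$\|A_{\mathbf j}-A_{\mathbf j'}\|_Z\ge 2\pi/h, \tag{3}$$
$$h^2\|A_{\mathbf j}\|_Z^2=c+4\pi^2Q(\mathbf j). \tag{4}$$

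*Proof.* In the matrix (1), only the imaginary parts of the diagonal entries depend on $\mathbf j$. Block $k$ has $m_k$ of them, each equal to $2\pi(j_k+\beta_k/2)$. Changing $\mathbf j$ therefore moves some entry by at least $2\pi$, which gives (3).

The squared Frobenius norm is the sum of the squares of the real and imaginary parts of all entries. The parts that depend on $\mathbf j$ contribute $4\pi^2Q(\mathbf j)$, and the others contribute a constant. This is (4). $\square$

**Theorem 3** (identifiability up to a finite class). *Let $\mathcal S\subseteq\mathcal L$, $\bar A\in\mathcal S$ and $r=\|\bar A\|_Z$.*

*(i) Two elements of $\mathcal S$ are equivalent if and only if they have the same $Z$-weighted norm.*

*(ii) For every $\kappa\in\mathbb R$, the set $\{A\in\mathcal S:\|A\|_Z\le\kappa\}$ is finite. Every equivalence class in $\mathcal S$ is finite.*

*(iii) There is $\varepsilon>0$ such that $\big|\|A\|_Z-r\big|\ge\varepsilon$ for all $A\in\mathcal S$ with $A\nsim\bar A$.*

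*(iv) If $r-\varepsilon<\kappa_l\le r\le\kappa_u<r+\varepsilon$, then the feasible set of (2) is exactly the class of $\bar A$. In particular, (2) has an optimal point, and every optimal point is equivalent to $\bar A$.*

*Proof.* Part (i) is immediate from (4).

An infinite bounded set of matrices has an accumulation point, which (3) rules out for subsets of $\mathcal L$. Each class is bounded by (i), so (ii) follows.

By (ii), only finitely many $A\in\mathcal S$ satisfy $\|A\|_Z\le r+1$ and $A\nsim\bar A$. For each of them, $\big|\|A\|_Z-r\big|>0$ by (i). The minimum of these numbers and $1$ serves as $\varepsilon$ in (iii).

The window in (iv) admits every element equivalent to $\bar A$ by (i), and no other by (iii). This feasible set is finite and nonempty, so the minimum is attained. $\square$

Parts (i), (ii), (iii) and (iv) give, respectively, Lemma 10, Lemmas 11–12, Proposition 13 and Proposition 14 of [3].

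*Remark* 1. Sparsity was not used, so (iv) holds for any real-valued objective. The proofs of (ii)–(iv) also work for any norm on $\mathbb C^{n\times n}$, provided that $\sim$ is replaced by equality of that norm. In that form they need only (3).

*Remark* 2. The candidates can be listed explicitly. By (4), $\|A_{\mathbf j}\|_Z\le\kappa$ implies $|j_k+\beta_k/2|\le h\kappa/(2\pi\sqrt{m_k})$ for every $k$.

*Remark* 3. The sampling bound [3, Thm. 4] can also be read from (1). If the principal logarithm recovers $\bar A$, then $\bar A=A_{\mathbf 0}$, whose eigenvalues have imaginary parts $\pi\beta_k/h$. Since $|\beta_k|\le1$, the sampling frequency $2\pi/h$ is at least twice the absolute value of each of these.

## IV. ALIASING AMONG ALL REAL LOGARITHMS

This section is not needed for Theorem 3. It concerns the set of all real solutions,
$$\mathcal R=\{A\in\mathbb R^{n\times n}:\exp(hA)=P\}.$$
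In [3] this set is said to be countable. That is not always so, and Culver [8] characterized the countable case in terms of the Jordan blocks of $P$. We show that Theorem 3 holds for $\mathcal S=\mathcal R$ in exactly that case.

Definition 2 extends to $\mathcal R$ through Theorem 1. If $A=WA_{\mathbf j}W^{-1}$ has eigenvalues $\mu_1,\dots,\mu_n$, counted with multiplicity, then (1) gives
$$4\pi^2Q(\mathbf j)=h^2\sum_{l=1}^n(\operatorname{Im}\mu_l)^2. \tag{5}$$
Hence $Q(\mathbf j)$ depends only on $A$, and similar solutions are equivalent.

The next proof conjugates a logarithm by matrices that commute with $P$. This device is standard, see [8] and [9, proof of Prop. 5.1].

**Proposition 4.** *If $\mathcal R$ is countable, then $\mathcal R\subseteq\mathcal L$, and Theorem 3 applies with $\mathcal S=\mathcal R$. Otherwise $\mathcal R$ contains an uncountable bounded set of mutually equivalent matrices, and both assertions of Theorem 3(ii) fail for $\mathcal R$.*

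*Proof.* Since $\mathcal L$ is countable, it suffices to construct such an uncountable set from any $A\in\mathcal R\setminus\mathcal L$.

Write $A=WA_{\mathbf j}W^{-1}$ as in Theorem 1. Then $W^{-1}AW=A_{\mathbf j}\ne A$, so $W$ does not commute with $A$. Hence the real or the imaginary part of $W$, call it $B$, does not commute with $A$. It does commute with $P$, because $P$ is real.

The real matrices $A(t)=e^{tB}Ae^{-tB}$, $0\le t\le1$, therefore satisfy
$$\exp(hA(t))=e^{tB}Pe^{-tB}=P.$$
They are mutually equivalent by (5). The curve is continuous, and it is not constant because $A'(0)=BA-AB\ne0$. Its image is thus bounded and uncountable. $\square$

*Remark* 4. Parts (i), (iii) and (iv) can also fail for an uncountable $\mathcal R$. Take $P=-I_2$, $Z=I_2$ and $h=1$. With $a=2+\sqrt5$, let
$$\bar A=3\pi\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A=\pi\begin{bmatrix}0&a\\-1/a&0\end{bmatrix}.$$
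Their eigenvalues are $\pm3\pi i$ and $\pm\pi i$, respectively. So both matrices lie in $\mathcal R$, and $A\nsim\bar A$ by (5). Since $a^2+a^{-2}=18$, both have squared norm $18\pi^2$.

Every logarithm of $-I_2$ is nonsingular, and so has at least two nonzero entries. Consequently $\bar A$ and $A$ are inequivalent optimal points of (2) in every window that contains $\|\bar A\|_Z$.

## V. CONCLUSIONS

For primary logarithms, the identifiability theorem of [3] follows from two facts visible in Jordan coordinates. Distinct aliases are at least $2\pi/h$ apart in the weighted norm, and equivalence means equality of that norm. The theorem extends to all real logarithms precisely when they form a countable set.
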